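# The Stability Margin of Approximate Value Iteration with Smooth Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate value iteration for undiscounted optimal control is known to remain bounded if the error of each iteration is at most a fraction $c<1$ of the state penalty. This study determines, up to absolute constants, how small $c$ must be for the resulting policies to stabilize the origin when the plant and the critics are smooth. Let $n$ be the order of the plant and let $\gamma$ bound the ratio of the optimal cost to the state penalty near the origin. The largest tolerable error level is of order $1/\Phi$, where $\Phi=\min\{n,\sqrt{n\log_2(2+\gamma/n)},\sqrt\gamma\}$, whereas the available condition requires $c=O(1/\gamma)$. In particular, $c<1/(12(n+1))$ suffices regardless of the conditioning of the plant, the weights, and the sampling time, and no such guarantee exists for $c>1/(n-1)$. Under the sufficient condition, all policies beyond an explicit iteration share one Lyapunov function, tolerate actor errors proportional to the state, and have a loss of optimality which is asymptotically quadratic in $c$. The guarantees are local for nonlinear problems and global for linear-quadratic problems with quadratic critics. Finally, two families of stable linear plants are constructed on which periodic errors destabilize the learned policies and establish the matching bounds.

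## I. Introduction

Value iteration (VI) is a basic learning scheme of approximate dynamic programming [1]. Its convergence for undiscounted nonlinear problems is well understood when every iteration is exact [2], [3]. In practice each iterate is fitted by a function approximator, called the *critic*, and each fitting error is inherited by all later iterations. The resulting scheme is *approximate VI* (AVI).

AVI with multiplicative errors was analyzed in [4]. Heydari [5] considered additive errors bounded by a fraction $c$ of the state penalty, a quantity which can be measured during training. He proved that the iterates remain between two perturbed value functions for every $c<1$. His stability theorem, however, also requires two successive critics to be close. As noted in [5], bounded iterates may oscillate, so this test need never be passed. That study raised the possibility of a *resonance* among the errors, and also suspected that its stability conditions were conservative.

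A condition on $c$ alone was later given in [6], namely $c<1+2\gamma-\sqrt{4\gamma^2+4\gamma}$. There $\gamma$ bounds the ratio of the cost of an initial admissible policy to the state penalty. This threshold is below $1/(4\gamma)$. For a sampled plant, $\gamma$ grows in inverse proportion to the sampling time, so the tolerance vanishes under fast sampling. The recent theory of stopping criteria in [7] assumes exact iterations. For linear-quadratic problems, robustness of value and policy iteration has been established with tolerances that depend on the plant and its conditioning [8], [9]. Stability of a gain taken from an exact Riccati recursion is the subject of the classical work [10].

This study finds the tolerance that AVI actually has when the critics are smooth, as they are in [5]. Let $c^*(n,\gamma)$ be the largest error level for which all late policies are guaranteed to stabilize the origin (Definition 1), and let

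$$\Phi(n,\gamma):=\min\Big\{n,\ \sqrt{n\log_2(2+\gamma/n)},\ \sqrt\gamma\Big\}.$$

It is proved that

$$\frac1{24\,\Phi(n,\gamma)}\le c^*(n,\gamma)\le\frac{1280}{\Phi(n,\gamma)}.$$

Both suspicions of [5] are therefore confirmed. Resonance can destabilize the policies at every positive error level, but only on plants whose order is at least a constant times $1/c$. Also, the order $1/\gamma$ is never the right one for large $\gamma$, since $1/\sqrt\gamma$ is tolerable in every dimension.

Several earlier ideas are used. Boyd and Doyle [11] bounded the peak gain of a linear system through its Hankel singular values. Lemma 2 is an estimate of this kind for running root-mean-square averages, the norms associated with Beurling [12]. The storage function arguments follow Willems [13]. Iteration-dependent errors were used to produce poor policies in discounted problems by Scherrer and Lesner [14].

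Section II formulates the problem, and Sections III and IV describe exact and approximate VI. The theoretical analyses are given in Section V and the extremal examples in Section VI. Section VII concludes the study.

## II. Optimal Control Problem

Consider the plant and cost function

$$x_{k+1}=f(x_k,u_k),\qquad J=\sum_{k=0}^\infty U(x_k,u_k),\qquad U(x,u)=Q(x)+u^\top Ru,$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f(0,0)=0$, and $R\succ0$. The functions $f$ and $Q$ are smooth, which here means $C^3$, and $Q$ is convex and positive definite. The optimal value function is denoted by $V^*$. The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $|x|_X^2:=x^\top Xx$.

Let $A$ and $B$ be the Jacobians of $f$ at the origin with respect to $x$ and $u$. Put $Q_0:=\frac12\nabla^2Q(0)$ and $U_0(x,u):=|x|_{Q_0}^2+|u|_R^2$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $Q_0\succ0$.

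## III. Exact Value Iteration

Exact VI is the recursion $V^{i+1}(x)=\min_u\big(U(x,u)+V^i(f(x,u))\big)$. For the linearized problem it acts on matrices $X\succeq0$ through the monotone Riccati map $\mathcal R$, defined by

$$|x|^2_{\mathcal R(X)}=\min_u\big(U_0(x,u)+|Ax+Bu|_X^2\big).$$

The minimizer is $-K(X)x$, where $K(X):=(R+B^\top XB)^{-1}B^\top XA$. Under Assumption 1, $\mathcal R$ has a unique fixed point $P\succeq0$, and $\mathcal R^i(X)\to P$ for every $X\succeq0$ [15]. Put $K:=K(P)$ and $S:=R+B^\top PB$. Completing the square gives

$$U_0(x,u)+|Ax+Bu|_P^2=|x|_P^2+|u+Kx|_S^2.\tag{1}$$

Throughout, $\gamma\ge1$ is a number such that $Q_0\preceq P\preceq\gamma Q_0$.

**Remark 1.** For each $\varepsilon\in(0,1)$, one has $V^*(x)\ge(1-\varepsilon)|x|_P^2$ near the origin. Indeed, (1) gives
$$U(x,u)+(1-\varepsilon)|f(x,u)|_P^2\ge(1-\varepsilon)|x|_P^2$$
on a small ball in $(x,u)$. Summing this inequality proves the claim for finite-cost trajectories that remain in the ball, and all other trajectories cost at least a fixed positive amount. Hence the usual condition $V^*(x)\le\gamma U(x,0)$ implies $P\preceq\gamma Q_0$.

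## IV. Approximate Value Iteration

Let the domain of interest $\Omega$ be a compact neighborhood of the origin. AVI generates critics satisfying

$$\hat V^{i+1}(x)=\min_u\Big(U(x,u)+\hat V^i\big(f(x,u)\big)\Big)+\epsilon^i(x),\qquad x\in\Omega.\tag{2}$$

Any minimizer in (2) is denoted by $h^i(x)$. The plant may instead be operated by an *actor* $\hat h^i=h^i+\mu^i$, where $\mu^i$ is the actor's approximation error.

**Assumption 2.** The critics are continuous and nonnegative on $\mathbb R^n$. On a fixed ball around the origin they are smooth, with derivatives up to order three bounded uniformly in $i$. For some $c\in[0,1)$,

$$\hat V^0(x)\le U(x,0),\qquad|\epsilon^i(x)|\le c\,U(x,0),\qquad x\in\Omega,\ i\ge0.$$

**Remark 2.** Nonnegativity on $\Omega$ is preserved by (2), and it can be enforced elsewhere by clipping. The derivative bounds are automatic for linear combinations of finitely many fixed smooth basis functions, as used in [5]. To see this, note from (1) that $2U(x,-Kx)+3|f(x,-Kx)|_P^2\le3|x|_P^2$ on a small sublevel set of $|x|_P$. Induction gives $0\le\hat V^i(x)\le3|x|_P^2$ on that set, and all norms on a finite-dimensional space are equivalent.

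**Definition 1.** The *stability margin* $c^*(n,\gamma)$ is the supremum of the levels $c\in[0,1)$ with the following property. For every problem of order at most $n$ satisfying Assumption 1 and $P\preceq\gamma Q_0$, and every run of (2) satisfying Assumption 2, the origin is asymptotically stable under $h^i$ for all sufficiently large $i$.

## V. Theoretical Analyses

### A. Local Analysis

The first step reduces AVI near the origin to a perturbed Riccati recursion.

**Lemma 1.** Let $P_i:=\frac12\nabla^2\hat V^i(0)$ and $K_i:=K(P_i)$. Under Assumptions 1 and 2,

$$P_{i+1}=\mathcal R(P_i)+E_i,\qquad-cQ_0\preceq E_i\preceq cQ_0,\tag{3}$$

$$(1-c)Q_0\preceq P_i\preceq(1+c)P,\qquad i\ge1.\tag{4}$$

Moreover, $h^i(x)=-K_ix+O(|x|^2)$ uniformly in $i$.

*Proof:* Induction in (2) gives $\hat V^i(0)=0$. Nonnegativity then gives $\nabla\hat V^i(0)=0$ and $P_i\succeq0$. Comparing a minimizer $u$ with the zero control shows that $|u|_R^2\le\hat V^i(f(x,0))=O(|x|^2)$. For small $x$, the stationarity condition therefore applies and reads

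$$Ru+B^\top P_i(Ax+Bu)=O(|x|^2).$$

Thus $u=-K_ix+O(|x|^2)$, and the minimum in (2) is $|x|^2_{\mathcal R(P_i)}+O(|x|^3)$. All constants are uniform by Assumption 2. Consequently $\epsilon^i(x)=x^\top E_ix+O(|x|^3)$, and the error bound yields (3).

The lower bound in (4) follows from $\mathcal R(P_i)\succeq Q_0$. For the upper bound, note that $P_0\preceq Q_0\preceq P$. If $P_i\preceq(1+c)P$, the choice $u=-Kx$ gives

$$|x|_{P_{i+1}}^2\le(1+c)\big(U_0(x,-Kx)+|(A-BK)x|_P^2\big)=(1+c)|x|_P^2.\qquad\blacksquare$$

### B. Error Propagation Analysis

In Lemmas 2–4 the coordinates are chosen so that $P=I$. This does not affect $c$ or $\gamma$. Define

$$v:=S^{1/2}(u+Kx),\qquad y:=\begin{bmatrix}Q_0^{1/2}x\\R^{1/2}u\end{bmatrix}.$$

Thus $v$ is the deviation from the optimal control and $|y|^2=U_0(x,u)$. The linearized plant takes the form

$$x_{t+1}=Fx_t+Gv_t,\qquad y_t=Cx_t+Dv_t,\tag{5}$$

with $F=A-BK$ and $G=BS^{-1/2}$. Identity (1) becomes

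$$|y|^2+|Fx+Gv|^2=|x|^2+|v|^2.\tag{6}$$

The system matrix of (5) is therefore an isometry, so $F^\top F+C^\top C=I$ and $FF^\top+GG^\top\preceq I$. Since $C^\top C\succeq Q_0\succeq I/\gamma$, it follows that

$$\|F^t\|^2\le e^{-t/\gamma},\qquad\sum_{p\ge t}(CF^p)^\top CF^p=(F^t)^\top F^t,\qquad Y:=\sum_{q\ge0}F^qG(F^qG)^\top\preceq I.\tag{7}$$

Define the *effective order* $n_e:=\operatorname{tr}Y^{1/2}\le n$. It is the sum of the Hankel singular values of (5). In what follows, $\Lambda$ is any number with

$$\Lambda\ge\min\{4n_e+4,\ 8\Phi(n,\gamma)\}.\tag{8}$$

Write the output sequence of (5) as $y=\mathcal Ox_0+\mathcal Tv$, where

$$(\mathcal Ox)_t=CF^tx,\qquad(\mathcal Tv)_t=Dv_t+\sum_{s<t}CF^{t-s-1}Gv_s.$$

For a sequence $z$ and $N\ge1$, let $[z]_N:=\big(\frac1N\sum_{t=0}^{N-1}|z_t|^2\big)^{1/2}$. Summing (6) from $x_0=0$ gives

$$[\mathcal Tv]_N\le[v]_N.\tag{9}$$

The approximation errors reach the policy through the adjoint $\mathcal T^*$. The next lemma bounds their amplification.

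**Lemma 2.** There is a matrix $\Pi=(\Pi_{NN'})_{N,N'\ge1}$, with nonnegative entries and unit row sums, such that every finitely supported sequence $g$ satisfies

$$[\mathcal T^*g]_N\le\Lambda\sum_{N'}\Pi_{NN'}[g]_{N'},\qquad N\ge1.$$

*Proof:* Fix $N$ and an integer $\nu\ge1$, and put $t_j:=16\cdot2^j\max\{N,\nu\}$ for $j\ge0$. Let $\mathcal T_j$ be the block of $\mathcal T$ with input times in $[0,N)$ and output times in $[t_j,2t_j)$. Splitting $g$ at the times $t_j$ and using $\|\mathcal T\|\le1$ gives

$$[\mathcal T^*g]_N\le4\sqrt\nu\,[g]_{t_0}+\sum_{j\ge0}\alpha_j[g]_{2t_j},\qquad\alpha_j:=\sqrt{2t_j/N}\,\|\mathcal T_j\|.$$

It suffices to choose $\nu$ so that $\Sigma:=4\sqrt\nu+\sum_j\alpha_j\le\Lambda$. One coefficient can then be increased to make the sum equal to $\Lambda$.

The entries of $\mathcal T_j$ are the matrices $CF^lG$ with $t_j-N\le l\le2t_j-2$, each occurring at most $N$ times. For every such $l$, and each of the $t_j/4$ integers $q\in[t_j/4,t_j/2)$, one has $p:=l-q\in[7t_j/16,7t_j/4)$. Define

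$$X_j:=\sum_{7t_j/16\le p<7t_j/4}(CF^p)^\top CF^p,\qquad Y_j:=\sum_{t_j/4\le q<t_j/2}F^qG(F^qG)^\top.$$

Bounding the induced norm by the Hilbert–Schmidt norm gives

$$\|\mathcal T_j\|^2\le N\sum_l\|CF^lG\|_{\rm HS}^2\le\frac{4N}{t_j}\sum_{p,q}\|CF^pF^qG\|_{\rm HS}^2=\frac{4N}{t_j}\operatorname{tr}(X_jY_j).$$

Hence $\alpha_j^2\le8\operatorname{tr}(X_jY_j)$. The ranges of $q$ are disjoint, and each $p$ belongs to at most two ranges. Therefore, by (7),

$$\sum_jX_j\preceq2I,\qquad\sum_jY_j\preceq Y,\qquad\|X_j\|\le e^{-7\cdot2^j\nu/\gamma}.$$

Three choices of $\nu$ are now considered.

*(a) $\nu=1$.* Let $Z:=(Y+\varepsilon I)^{1/2}$ with $\varepsilon>0$. Positive semidefiniteness gives $\operatorname{tr}(X_jY_j)\le\operatorname{tr}(X_jZ)\operatorname{tr}(Z^{-1}Y_j)$. By the Cauchy–Schwarz inequality,

$$\sum_j\alpha_j\le\sqrt{8\cdot2\operatorname{tr}Z\cdot\operatorname{tr}(Z^{-1}Y)}\le4\operatorname{tr}Z.$$

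Letting $\varepsilon\to0$ gives $\Sigma\le4+4n_e\le8n$.

*(b) $\nu=n$.* For $s>0$,

$$e^{-s}\le\frac1{1+s}\le\log_2\Big(1+\frac1{1+s}\Big)=\log_2\Big(1+\frac2s\Big)-\log_2\Big(1+\frac1s\Big).$$

At $s=7\cdot2^jn/\gamma$ these bounds telescope, so $\sum_j\|X_j\|\le\log_2(2+\gamma/n)$. Also, $\alpha_j^2\le8\|X_j\|\operatorname{tr}Y_j$ and $\sum_j\operatorname{tr}Y_j\le n$. The Cauchy–Schwarz inequality gives

$$\Sigma\le(4+\sqrt8)\sqrt{n\log_2(2+\gamma/n)}.$$

*(c) $\nu=\lceil\gamma\rceil\le2\gamma$.* By (6), a unit-energy input supported on $[0,N)$ produces $|x_N|\le1$ from rest. Hence (7) gives $\|\mathcal T_j\|\le\|F^{t_j-N}\|\le e^{-7\cdot2^j}$, and

$$\Sigma\le4\sqrt{2\gamma}+8\sqrt\gamma\sum_j2^{j/2}e^{-7\cdot2^j}\le7\sqrt\gamma.$$

The best of the three choices satisfies $\Sigma\le\Lambda$. $\blacksquare$

This estimate confines all late gains to one set, which does not depend on the error sequence.

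**Lemma 3.** Let $\sigma:=c\Lambda<1/3$. There are weights $\omega_N\ge0$, with sum one and independent of the errors, for which the following holds. Put $M(x):=\sum_N\omega_N[\mathcal Ox]_N^2$. Then, for $\tau\in(0,1)$ and $i\ge1+4\gamma\ln(3\gamma/\tau)$,

$$(1-\sigma)\,|(K_i-K)x|_S\le\sigma\sqrt{M(x)}+\frac\tau2|x|_{Q_0}.\tag{10}$$

*Proof:* Fix $i$ and $x_0=x$. Apply $u_t=-K_{i-t}x_t$ to the linearized plant for $0\le t<i$, and set $v_t=0$ afterward. By (3) and dynamic programming, these controls minimize

$$\sum_{t=0}^{i-1}|y_t|^2+\sum_{t=1}^{i-1}x_t^\top E_{i-t}x_t+|x_i|_{P_1}^2.$$

By (6), this objective equals

$$|x|^2+\sum_{t=0}^{i-1}|v_t|^2+\sum_{t=1}^{i-1}x_t^\top E_{i-t}x_t+x_i^\top(P_1-I)x_i.$$

Stationarity with respect to $v$ gives

$$v=-\mathcal T^*g-d,\tag{11}$$

where

$$g_t=\begin{bmatrix}Q_0^{-1/2}E_{i-t}x_t\\0\end{bmatrix}\quad(1\le t<i),\qquad d_s=(F^{i-1-s}G)^\top(P_1-I)x_i\quad(0\le s<i),$$

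and all other entries vanish. Here $C^\top g_t=E_{i-t}x_t$ and $D^\top g_t=0$ were used. By (3), $|g_t|\le c|y_t|$. By (4) and (7), $[d]_N\le|x_i|$ for every $N$.

The terminal state is bounded by an argument of the type used in [2]. Let $z_t:=|x_t|^2_{P_{i+1-t}}$. Since $c<1/3$, relations (3) and (4) give

$$z_t-z_{t+1}\ge(1-c)|x_t|_{Q_0}^2\ge\frac{z_t}{2\gamma},\qquad1\le t<i.$$

Moreover, $z_1\le|x|^2_{\mathcal R(P_i)}\le(1+c)|x|^2$ and $z_i\ge(1-c)|x_i|^2/\gamma$. Thus

$$|x_i|^2\le2\gamma^2e^{-(i-1)/(2\gamma)}|x|_{Q_0}^2\le\frac{\tau^2}4|x|_{Q_0}^2.$$

Let $\mathbf v$ and $\mathbf o$ be the bounded sequences $([v]_N)_{N\ge1}$ and $([\mathcal Ox]_N)_{N\ge1}$. Relations (9), (11), and Lemma 2 give the entrywise inequality

$$\mathbf v\le\sigma\Pi(\mathbf o+\mathbf v)+|x_i|\,\mathbf 1.$$

Iterating it yields

$$\mathbf v\le\sum_{p\ge1}\sigma^p\Pi^p\mathbf o+\frac{|x_i|}{1-\sigma}\mathbf 1.$$

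Let $\omega$ be the first row of the stochastic matrix $(1-\sigma)\sum_{p\ge1}\sigma^{p-1}\Pi^p$. Since $[v]_1=|(K_i-K)x|_S$ and $\sum_N\omega_N[\mathcal Ox]_N\le\sqrt{M(x)}$, inequality (10) follows. $\blacksquare$

### C. Stability Analysis

In [5] and [6] the critic itself is the Lyapunov function, which is why its change between iterations must be small. Here a Lyapunov function is built from the weights of Lemma 3.

**Lemma 4.** Let $\theta>0$, $3\sigma+\theta<1$, and $b:=(\sigma+\theta)/(1-2\sigma)$. There is a quadratic form $W$, with $(1-b^2)|x|^2\le W(x)\le|x|^2$, such that

$$W(Ax+Bu)-W(x)\le-(1-b^2)U_0(x,u)$$

for every pair $(x,u)$ satisfying

$$(1-\sigma)|v|\le\sigma\sqrt{M(x)}+\theta|y|.\tag{12}$$

*Proof:* Let $J_N(x)$ be the minimum of $\sum_{t<N}(b|y_t|^2+|v_t|^2)$ over trajectories of (5) starting at $x$, with $J_0=0$. It is a quadratic form, and the choice $v=0$ shows that $0\le J_N(x)\le b|x|^2$. By (9), every trajectory satisfies

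$$[\mathcal Ox]_N^2\le\big([y]_N+[v]_N\big)^2\le\frac{1+b}b\big(b[y]_N^2+[v]_N^2\big).$$

Hence $J_N(x)/N\ge\frac b{1+b}[\mathcal Ox]_N^2$. Define the quadratic form

$$X(x):=\sum_{N\ge1}\frac{\omega_N}N\sum_{t=0}^{N-1}J_t(x),\qquad0\le X(x)\le b|x|^2.$$

Write $x^+=Ax+Bu$. Sum the Bellman inequality $J_{t+1}(x)\le b|y|^2+|v|^2+J_t(x^+)$ over $t<N$, multiply by $\omega_N/N$, and sum over $N$. The result is

$$X(x)-X(x^+)\le b|y|^2+|v|^2-\frac b{1+b}M(x).\tag{13}$$

Since $\sigma(1+b)+\theta=b(1-\sigma)$, the Cauchy–Schwarz inequality applied to (12) gives

$$(1-\sigma)|v|^2\le b\Big(\frac\sigma{1+b}M(x)+\theta|y|^2\Big).\tag{14}$$

Set $W(x):=|x|^2-\frac\sigma{1-2\sigma}X(x)$. The bounds on $W$ hold because $\sigma/(1-2\sigma)\le b$. Finally, (6), (13), and (14) give

$$W(x^+)-W(x)\le-|y|^2+\frac{(1-\sigma)|v|^2+\sigma b|y|^2-\frac{\sigma b}{1+b}M(x)}{1-2\sigma}\le-(1-b^2)|y|^2.\qquad\blacksquare$$

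The first main result can now be stated.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\Lambda$ satisfy (8), and let $|\mu^i(x)|_S\le\eta\sqrt{U(x,0)}$ on $\Omega$. Suppose that $3c\Lambda+\eta+\tau<1$ for some $\tau>0$, and put

$$\beta:=\frac{c\Lambda+\eta+\tau}{1-2c\Lambda}<1,\qquad i_0:=1+4\gamma\ln\frac{3\gamma}\tau.$$

Then there are a positive definite quadratic form $W$ and a number $\bar r>0$, with $\mathcal B_{\bar r}:=\{x:W(x)\le\bar r\}\subset\Omega$, for which the following holds. Under the controls $u_k=\hat h^{i_k}(x_k)$, with *arbitrary* indices $i_k\ge i_0$, the origin is exponentially stable, and $\mathcal B_{\bar r}$ is invariant and lies in its region of attraction. Moreover,

$$\sum_{k=0}^\infty U(x_k,u_k)\le\frac{V^*(x_0)}{1-\beta^2},\qquad x_0\in\mathcal B_{\bar r}.\tag{15}$$

If the plant is linear, $Q$ and the critics are quadratic, and the actor bound holds on $\mathbb R^n$, then the stability and (15) are global.

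*Proof:* See the appendix.

The theorem needs neither convergence of the critics nor a stabilizing initial policy. A constant index corresponds to offline training, and varying indices cover policy updates during operation. With an exact actor and $\tau\to0$, the relative loss in (15) is $O(c^2\Lambda^2)$ for $c\Lambda\le1/4$. The actor error may be of order $|x|$, while [5, Theorem 4] requires it to be $O(|x|^2)$.

For sampled plants, the region of attraction also survives fast sampling.

**Corollary 1.** Let $f(x,u)=x+\Delta t\,(f_0(x)+f_1(x)u)$ and $U=\Delta t\,\bar U$, where the continuous-time linearization is stabilizable and $\nabla^2\bar U(0,0)\succ0$. Let Assumption 2 hold with $c<1/(12(n+1))$, and with a domain, ball, and derivative bounds independent of $\Delta t$. Then one ball around the origin, the same for all small $\Delta t$, lies in the region of attraction of $h^i$ for all sufficiently large $i$.

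*Proof:* See the appendix.

### D. Resonance Analysis

The converse results use errors which are timed to match the impulse response of the plant.

**Lemma 5.** Consider a single-input linear-quadratic problem with $A$ Schur stable and $K=0$. For an integer $T\ge1$, put

$$\bar x:=(I-A)^{-1}B,\qquad w_t:=Q_0^{1/2}A^{t-1}B,\qquad H:=\sum_{t=1}^T|w_t|>0.$$

Suppose that every trajectory from $\bar x$ with $|u_t|\le2$ satisfies $|x_t|_{Q_0}\ge a>0$ for $1\le t\le T$. If $S/(aH)<c<1$, then there is a run satisfying Assumption 2, with $\hat V^0=0$, quadratic critics, and periodic errors, in which an exponentially unstable closed loop occurs periodically.

*Proof:* Choose $\kappa\in(1,2]$ with $\kappa S/(aH)\le c$. Define

$$g_t:=-\frac{\kappa S}H\frac{w_t}{|w_t|}\quad(1\le t\le T),\qquad u_s:=-\frac1S\sum_{t=s+1}^Tw_{t-s}^\top g_t\quad(0\le s\le T),$$

with $g_t=0$ if $w_t=0$. Then $u_0=\kappa$ and $|u_s|\le\kappa$. Along the resulting trajectory from $\bar x$, the vectors $z_t:=Q_0^{1/2}x_t$ therefore satisfy $|g_t|\le c|z_t|$. A scaled reflection provides a symmetric matrix $\Delta_t$ with $\Delta_tz_t=g_t$ and $\|\Delta_t\|\le c$.

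Starting from $P$, perform $T$ steps of (3) with the errors $Q_0^{1/2}\Delta_tQ_0^{1/2}$, in the order $t=T,\dots,1$. Let $\hat K$ be the resulting gain. By dynamic programming, $-\hat K\bar x$ is the first control of the minimizer of

$$\sum_{t=0}^TU_0(x_t,u_t)+\sum_{t=1}^Tz_t^\top\Delta_tz_t+|x_{T+1}|_P^2=|\bar x|_P^2+S\sum_{t=0}^Tu_t^2+\sum_{t=1}^Tz_t^\top\Delta_tz_t.$$

The left side is strictly convex in the controls because $c<1$. The right side shows that the controls defined above are stationary. Hence $-\hat K\bar x=\kappa$, and

$$\det(I-A+B\hat K)=\det(I-A)\,(1-\kappa)<0.\tag{16}$$

Thus $A-B\hat K$ has a real eigenvalue greater than one. By continuity, (16) persists when the same errors are applied from any matrix sufficiently close to $P$.

Every run from zero remains between $0$ and $2P$, by (4). After $N$ error-free steps it lies between $\mathcal R^N(0)$ and $\mathcal R^N(2P)$, and both tend to $P$. Alternating a sufficiently long fixed error-free stretch with the $T$ errors above proves the lemma. $\blacksquare$

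Applying this lemma to the examples of the next section gives the second main result.

**Theorem 2.** For all $n\ge1$ and $\gamma\ge1$,

$$\frac1{24\,\Phi(n,\gamma)}\le c^*(n,\gamma)\le\frac{1280}{\Phi(n,\gamma)}.\tag{17}$$

Moreover, for $n\ge2$,

$$\frac1{12(n+1)}\le\inf_{\gamma\ge1}c^*(n,\gamma)\le\frac1{n-1}.\tag{18}$$

The upper bounds remain valid when only stable single-input linear plants, quadratic costs, and quadratic critics are allowed.

*Proof:* See the appendix.

## VI. Analytical Examples: Resonance of the Errors

### A. A Chain of Lags

Denote the elements of the state by $x(1),\dots,x(n)$. With $q_1=1$ and $q_2,\dots,q_n\in(0,1)$, consider the stable plant

$$x_{t+1}(1)=u_t,\qquad x_{t+1}(j)=(1-q_j)x_t(j)+q_jx_t(j-1),\quad2\le j\le n.$$

Take $R=\varepsilon\in(0,1/4)$ and the positive definite penalty

$$Q(x)=x(n)^2+\sum_{j=2}^n(1-q_j)\big(x(j)-x(j-1)\big)^2.$$

Let $V(x):=\sum_jx(j)^2/q_j$. The identity
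$$((1-q)s+qs')^2=(1-q)s^2+qs'^2-q(1-q)(s-s')^2$$
gives $Q(x)+V(Ax+Bu)=V(x)+u^2$. Hence $V(x)=|x|_P^2$, $K=0$, and $S=1+\varepsilon$.

The impulse response $x_t=A^{t-1}B$ satisfies $x_t(j)\ge0$ and $\sum_{t\ge1}x_t(j)=1$. Since $x_{t+1}(j)\le x_t(j)+q_jx_t(j-1)$, it also satisfies $x_t(j)\le q_j$. Its $j$th element depends only on $q_1,\dots,q_j$.

Set $T_0=0$. For $j=1,\dots,n-1$, successively choose $T_j>T_{j-1}$ with $\sum_{t\le T_j}x_t(j)\ge1-\varepsilon$, and put $q_{j+1}:=\varepsilon/T_j$. Then

$$\sum_{T_{j-1}<t\le T_j}|w_t|\ge\sqrt{1-\varepsilon}\sum_{T_{j-1}<t\le T_j}\big(x_t(j)-x_t(j+1)\big)\ge\sqrt{1-\varepsilon}\,(1-3\varepsilon).$$

With $T=T_{n-1}$, this gives $H\ge(n-1)\sqrt{1-\varepsilon}\,(1-3\varepsilon)$.

All elements of $\bar x$ equal one. Under $|u_t|\le2$ they remain in $[-2,2]$, so $x_t(n)\ge1-4q_nT=1-4\varepsilon$ for $t\le T$. Lemma 5 therefore applies with

$$\frac S{aH}\le\frac{1+\varepsilon}{(n-1)\sqrt{1-\varepsilon}\,(1-3\varepsilon)(1-4\varepsilon)}.\tag{19}$$

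### B. A Bank of Oscillators

Let $p,L\ge1$ be integers. Put $N:=pL+1$ and $T:=2^LN$, and let $\zeta$ be a primitive $N$th root of unity. Consider the stable plant with state $x=(e,\xi)$ and dynamics

$$e_{t+1}=u_t,\qquad\xi_{t+1}(l)=(1-\delta_l)\zeta^l\xi_t(l)+\delta_le_t,\quad0\le l<N.$$

The variables $e$ and $\xi(0)$ are real and the others are complex, so the real order is $2pL+2$. Set $\delta_0:=1/(8T)$. Divide the other modes into $L$ groups of size $p$, and give group $j\in\{1,\dots,L\}$ the damping $\delta_l=1/(2^jN)$.

First, the gain from $e$ to $\xi$ is bounded. For $|z|=1$,

$$|z-(1-\delta_l)\zeta^l|^2=\delta_l^2+(1-\delta_l)|z-\zeta^l|^2.$$

Number the roots of unity $r=0,1,\dots$ by increasing distance from $z$. The $r$th is at angular distance at least $\pi r/N$, hence at distance at least $2r/N$. Since $\delta_l\le1/(2N)\le1/4$,

$$\sum_l\frac{\delta_l^2}{|z-(1-\delta_l)\zeta^l|^2}\le1+\sum_{r\ge1}\frac1{12r^2}<\frac32.\tag{20}$$

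Next, the cost is selected. Let $X(\xi)$ be the supremum of $\sum_t(|\xi_t|^2-3e_t^2)$ over finite horizons and real sequences $e$, with $\xi_0=\xi$. By (20) and Parseval's identity, each finite-horizon objective is strictly concave in $e$, so its maximum is a quadratic form in $\xi$. These maxima increase with the horizon. Splitting $\xi_t$ into its free and forced responses bounds them by twice the energy of the free response. Thus $X$ is a quadratic form, and

$$0\le X(\xi)\le\frac2{\delta_0}|\xi|^2=16T|\xi|^2,\qquad X(\xi_t)\ge|\xi_t|^2-3e_t^2+X(\xi_{t+1}).$$

Set $V(x):=X(\xi)+4e^2$, $Q(x):=V(x)-V(Ax)$, and $R=1$. Then $Q(x)\ge|x|^2$ and $U(x,u)+V(Ax+Bu)=V(x)+5u^2$. Consequently

$$K=0,\qquad S=5,\qquad P\preceq16T\,Q_0.$$

Finally, the quantities in Lemma 5 are estimated. At $\bar x$ one has $e=\xi(0)=1$. Under $|u_t|\le2$, the element $\xi(0)$ changes by at most $4\delta_0$ per step, so one may take $a=1/2$. For $2^{j-1}N<t\le2^jN$ and $\delta=1/(2^jN)$, group $j$ alone gives

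$$|w_t|\ge\sqrt p\,\delta(1-\delta)^{t-2}\ge\sqrt p\,\delta/4.$$

Each of these $L$ time ranges contributes at least $\sqrt p/8$ to $H$. Therefore

$$\frac S{aH}\le\frac{80}{L\sqrt p}.\tag{21}$$

### C. Analysis of the Results

The examples explain the form of $\Phi$. A group of $p$ modes sharing one time scale amplifies the errors by about $\sqrt p$, and the contributions of different time scales add. The order of the plant limits the number of modes, while $\gamma$ limits the range of time scales.

For every $c>0$ there is also a stable linear plant on which *every* sufficiently late policy is destabilizing. Take the chain of lags with $n-1>1/c$ and small $\varepsilon$, and form a direct sum containing one copy for each phase of the periodic error sequence. The recursion decouples, and at each late iteration at least one copy is unstable. Hence the boundedness condition $c<1$ cannot be turned into a stability guarantee by selecting among the late iterates.

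The orbital maneuver problem of [5] has $n=4$. Theorem 1 guarantees local stability for $c<1/60$ independently of the sampling time, whereas the threshold of [6] tends to zero with the sampling time. The level $c=0.15$ reported in [5] is outside this worst-case guarantee. That run was certified through the observed convergence of its critics.

## VII. Conclusions

The stability margin of AVI with smooth critics was determined, up to absolute constants, for every system order and cost ratio. It is never smaller than a constant times $\max\{1/n,1/\sqrt\gamma\}$. Under the derived condition, a common Lyapunov function provides near optimality and robustness to actor errors and policy switching, even if the critics oscillate forever. Above the margin, errors can destabilize the learned policies, and periodic errors on stable linear plants already do so at the same order. For nonlinear plants the guarantees are local, and the region of attraction is not claimed to be as large as the estimates in [5] and [6]. The numerical constants have not been optimized.

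## Appendix

*Proof of Theorem 1:* Use coordinates with $P=I$ and put $\sigma=c\Lambda$. Let $u=\hat h^i(x)$ with $i\ge i_0$. By Lemma 1, $u=O(|x|)$ uniformly in $i$. Lemmas 1 and 3, together with $\sqrt{U(x,0)}=|x|_{Q_0}+O(|x|^2)$, give

$$(1-\sigma)|v|\le\sigma\sqrt{M(x)}+\Big(\eta+\frac\tau2\Big)|x|_{Q_0}+O(|x|^2).\tag{22}$$

Since $|y|\ge|x|_{Q_0}$, inequality (12) holds near the origin with $\theta=\eta+3\tau/4$. Let $W$ and $b<\beta$ be given by Lemma 4, and choose $b'\in(b,\beta)$. Taylor expansion of $f$ and $Q$ gives

$$W\big(f(x,u)\big)-W(x)\le-(1-b^2)U(x,u)+O(|x|^3)\le-(1-b'^2)U(x,u)\tag{23}$$

on $\mathcal B_{\bar r}$, for some $\bar r>0$ independent of $i$.

On that set, $U(x,u)$ is at least a positive multiple of $W(x)$. Hence (23) proves invariance and exponential stability for every sequence of indices. Summing (23) bounds the cost by $|x_0|^2/(1-b'^2)$. By Remark 1, this is at most $V^*(x_0)/(1-\beta^2)$ after reducing $\bar r$ if necessary.

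In the linear-quadratic case all remainders vanish and $V^*(x)=|x|^2$, so no restriction on $x_0$ is needed. $\blacksquare$

*Proof of Corollary 1:* Take $\Lambda=4n+4$, $\eta=0$, and a fixed $\tau\in(0,1-3c\Lambda)$. As $\Delta t\to0$, the matrix $P$ tends to the positive definite solution of the continuous-time Riccati equation. This follows from the implicit function theorem applied to $(\mathcal R(P)-P)/\Delta t=0$. Hence $W$ is uniformly comparable to $|x|^2$ in the original coordinates, and $S=O(\Delta t)$.

The first estimate in the proof of Lemma 1 now gives $u=O(|x|/\sqrt{\Delta t})$, so $f(x,u)=O(|x|)$. The stationarity condition, divided by $\Delta t$, is

$$2(R/\Delta t)u+f_1(x)^\top\nabla\hat V^i\big(f(x,u)\big)=0.$$

It gives first $u=O(|x|)$ and then $u=-K_ix+O(|x|^2)$, uniformly in $i$ and $\Delta t$.

The remainders in (22) and (23) are therefore $O(\sqrt{\Delta t}\,|x|^2)$ and $O(\Delta t\,|x|^3)$. They are absorbed by fixed multiples of $|y|$ and $|y|^2$, respectively, and $|y|^2$ is at least a fixed multiple of $\Delta t\,|x|^2$. Thus (23) holds with one $\bar r$ for all small $\Delta t$. $\blacksquare$

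*Proof of Theorem 2:* The function $\Phi$ is nondecreasing in $n$. The lower bounds follow from Theorem 1 with $\eta=0$ and with $\Lambda=8\Phi$ or $\Lambda=4n+4$. The upper bound in (18) follows from Lemma 5 and (19) as $\varepsilon\to0$.

For the upper bound in (17), put $\nu:=\min\{n/4,\gamma/64\}$. If $\nu<1$, then $\Phi<8$ and the bound follows from $c^*\le1$. Otherwise, define

$$\lambda:=\log_2\frac\gamma{32\nu}\ge1,\qquad L:=\lfloor\min\{\nu,\lambda\}\rfloor,\qquad p:=\lfloor\nu/L\rfloor.$$

The oscillator bank with these parameters belongs to the class in Definition 1, because

$$2pL+2\le4\nu\le n,\qquad16T=2^{L+4}(pL+1)\le2^{\lambda+5}\nu=\gamma.$$

Since $\lfloor s\rfloor\ge s/2$ for $s\ge1$,

$$L^2p\ge\tfrac14\,\nu\min\{\nu,\lambda\}.$$

If $\nu=\gamma/64$, the right side is at least $\gamma/256\ge\Phi^2/256$. If $\nu=n/4$, then $s:=\gamma/n\ge16$ and $\lambda=\log_2(s/8)\ge\frac15\log_2(2+s)$. In that case

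$$L^2p\ge\min\Big\{\frac{n^2}{64},\ \frac{n\log_2(2+s)}{80}\Big\}\ge\frac{\Phi^2}{80}.$$

In both cases $L\sqrt p\ge\Phi/16$. Lemma 5 and (21) now give $c^*(n,\gamma)\le1280/\Phi$. $\blacksquare$
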